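\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\be}{\boldsymbol\eta}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The injectivity capacity of ReLU gates exceeds $6.5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

Stojnic's lifted random duality gives the decreasing estimates $7.6477$, $6.7157$, $6.7004$ for the injectivity capacity of a Gaussian ReLU layer. We ask how far this sequence can fall. The best previous lower bound on the capacity is $4$. We prove that the capacity exceeds $6.5$, so that no further lifting, and no other method, can lower $6.7004$ by $3\%$. The proof is constructive: with up to $6.5$ outputs per input, a polynomial-time algorithm finds two inputs with the same output. The analysis of the algorithm leads to a stochastic control problem with a constraint at every instant of time. We write this problem as a transport problem with a convex cost, reduce it without discretization error to finitely many elementary inequalities, and exhibit a solution. The full certificate is printed in the paper and can be checked with a calculator.

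\vspace{.2in}\noindent{\bf Index Terms: Injectivity; ReLU networks; Spherical perceptron; Lower bounds; Martingale transport}.

\section{Introduction}

A ReLU gate erases its input whenever that input is negative. A layer of such gates therefore needs more outputs than inputs if it is to be invertible. For Gaussian weights the required ratio tends to a constant, the \emph{injectivity capacity}. The same constant governs the number of Gaussian samples needed to identify every weight vector of a single ReLU gate.

Statistical physics predicts a capacity of about $6.698$ \cite{MBBDN}. Stojnic \cite{Sto} approached this value through a hierarchy of liftings. He saw very little change between the second and third levels and concluded that later levels would not matter in practice. The levels, however, approach the capacity from above. They say that every input activates many gates, and a small gap between two of them does not limit later corrections. To limit those, one has to produce an input that activates few gates. The known constructions of such inputs stop at the ratio $4$. We give one that works up to $6.5$.

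\subsection{Our contributions}

We consider a single layer with $n$ inputs, $m$ outputs and independent standard normal weights, in the proportional regime $m/n\to\alpha$.

\begin{itemize}
\item We prove that for every $\alpha\le 6.5$ the layer is, with high probability, not injective (Theorem \ref{thm:main}). This closes more than nine tenths of the gap between the previous lower bound and the predicted capacity.
\item The colliding inputs are found with a bounded number of matrix--vector products and one Gaussian elimination. Any range of $\alpha$ in which collisions exist but are hard to find must therefore lie above $6.5$.
\item We give a finite criterion for the feasibility of the underlying control problem (Theorem \ref{thm:finite}). It produces exact solutions of a Fokker--Planck equation, so no numerical integration or convergence estimate is involved.
\item We supply explicit data that meet the criterion (Tables \ref{tab:Q}--\ref{tab:cost}).
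\end{itemize}

\section{Injectivity capacity -- mathematical setup}

Let $A\in\R^{m\times n}$ have independent standard normal entries, let $m/n\to\alpha\in(0,\infty)$, and consider the layer
\[
F_A(\x)=\max(A\x,0),
\]
where the maximum is taken in each coordinate. ``With high probability'' means with probability tending to one as $n\to\infty$. The capacity $\alpha_*$ is the infimum of those $\alpha$ for which $F_A$ is injective with high probability. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Z$ for a standard normal variable.

The $\ell_0$ spherical perceptron of \cite{Sto} asks for a direction that activates fewer than $n$ gates. We solve it in a slightly stronger form, in which zero coordinates count as active. Put
\[
S(\x)=\{i:(A\x)_i\ge0\}.
\]
If $|S(\x)|<n$, there is a vector $\w\neq0$ orthogonal to all rows indexed by $S(\x)$. The other coordinates of $A\x$ are strictly negative. Hence
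\begin{equation}\label{eq:coll}
F_A(\x+t\w)=F_A(\x)\qquad\text{for all sufficiently small }|t|.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\rho=0.1538$ and $0<\alpha<1/\rho=6.5019\ldots$. There is a randomized algorithm that performs $O_\alpha(1)$ multiplications by $A$ and $A^T$, together with coordinatewise operations, and with high probability returns a vector $\x$ with
\[
|S(\x)|\le\rho m<n .
\]
Consequently a collision of $F_A$ can be found in polynomial time, and $\alpha_*>6.5$.
\end{theorem}

Non-injectivity persists if arbitrary biases are added, since $\x$ can be multiplied by a large constant. It also holds for every deeper network that begins with this layer.

\subsection{Related technical results}

Puthawala et al.\ \cite{PKLDH} proved a lower bound of about $3.3$. Maillard et al.\ \cite{MBBDN} proved an upper bound of about $7.65$ and derived the prediction $6.698$ by the replica method. Stojnic \cite{Sto} obtained $7.6477$, $6.7157$ and $6.7004$ on the first three full levels of lifting.

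Xie \cite{Xie} recently proved that the transition is sharp and that $\alpha_*$ is given by a variational formula over hierarchies of unbounded depth. Each trial hierarchy yields an upper bound \cite[Proposition 4.1]{Xie}, and numerical evaluation of such trials reproduces Stojnic's three values. A lower bound from this formula has to control all trials at once. The rigorous enclosure obtained in \cite{Xie} is $4\le\alpha_*<7$. Its lower end comes from Cover's theorem \cite{Cov}: one makes almost $2n$ coordinates negative and leaves the others to chance. For worst-case weights, deciding injectivity is coNP-complete \cite{FGS}.

Our algorithm belongs to the family of incremental approximate message passing (AMP) algorithms introduced by Montanari \cite{Mon}. El Alaoui and Sellke \cite{ES} adapted them to the negative perceptron. Montanari and Zhou \cite{MZ} used a two-stage version to describe attainable projections of a Gaussian point cloud by a stochastic control problem. The two-stage algorithm and the constraints (\ref{eq:A1}) and (\ref{eq:A3}) below come from that line of work. Reading a diffusion coefficient off a prescribed flow of laws goes back to Dupire \cite{Dup}. The cost $(\sigma-1)^2$ and convex formulations of this kind appear in martingale optimal transport \cite{BBHK,HT}. What is new here is the exact finite reduction, the explicit solution, and the resulting bound on the capacity.

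\subsection{Transport view}

We follow the empirical law of the coordinates of $A\x/\sqrt n$ while $\x$ is built. A direction chosen independently of $A$ gives a normal law, and independent increments make this law evolve by the heat equation. Looking at $A$ allows deviations from both, of mean square size up to $1/\alpha$.

Call a weakly continuous family $(\mu_t)_{0\le t\le T}$ of probability measures on $\R$ a \emph{$\rho$-admissible flow} if the following two conditions hold. First, $\mu_0$ is the law of $Q(Z)$ for a Lipschitz function $Q$ with
\begin{equation}\label{eq:A1}
\E(Q(Z)-Z)^2\le\rho,\qquad \E(Q'(Z)-1)^2\le\rho .
\end{equation}
Second, there is a bounded Borel function $\sigma(t,y)\ge0$ such that
\begin{gather}
\partial_t\mu_t=\tfrac12\,\partial_y^2(\sigma^2\mu_t)\quad\text{in the sense of distributions},\label{eq:A2}\\
\int(\sigma(t,y)-1)^2\,\mu_t(dy)\le\rho\quad\text{for almost every }t.\label{eq:A3}
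\end{gather}
Our goal is a $\rho$-admissible flow with $\mu_T([0,\infty))<\rho$, for $\rho$ as small as we can manage.

\section{Connection to message passing}

We use the state evolution theorem for AMP with memory, in the following special case.

\begin{theorem}[\cite{BM,JM}; see also \cite{GB}]\label{thm:se}
Let $G=A/\sqrt n$ and fix $N$. Let the $n$ coordinates of $(\be^0,\dots,\be^N)$ be independent copies of a centered Gaussian vector $(\eta_0,\dots,\eta_N)$. Let $\omega_1,\dots,\omega_m$ be independent copies of a standard Gaussian vector $\omega$ of fixed dimension. Assume that these two families and $A$ are independent. Given Lipschitz functions $f_k$, define recursively a centered Gaussian vector $(\Xi_0,\dots,\Xi_N)$, independent of $\omega$, by
\begin{equation}\label{eq:se}
U_{-1}=0,\qquad U_k=f_k(\Xi_0,\dots,\Xi_k,\omega),\qquad
\E\,\Xi_k\Xi_l=\alpha\,\E\, U_{k-1}U_{l-1}+\E\,\eta_k\eta_l .
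\end{equation}
Suppose that each $f_k$ depends only on a nondegenerate subfamily of its Gaussian arguments, and put $d_{kl}=\E\,\partial_l f_k(\Xi_0,\dots,\Xi_k,\omega)$. Starting from $\x^0=\be^0$ and $\bu^{-1}=0$, iterate
\begin{equation}\label{eq:amp}
\bxi^k=G\x^k-\bu^{k-1},\qquad u^k_i=f_k(\xi^0_i,\dots,\xi^k_i,\omega_i),\qquad
\x^{k+1}=G^T\bu^k-\alpha\sum_{l\le k}d_{kl}\x^l+\be^{k+1}.
\end{equation}
Then the empirical law of $(\xi_i^0,\dots,\xi_i^N,\omega_i)_{i\le m}$ converges weakly, in probability, to the law of $(\Xi_0,\dots,\Xi_N,\omega)$.
\end{theorem}

The next statement is a version, in terms of flows, of the achievability result of \cite{MZ}.

\begin{corollary}\label{cor:amp}
Let $(\mu_t)_{0\le t\le T}$ be a $\rho$-admissible flow, let $\alpha\rho<1$, and let $\varepsilon>0$. There is an iteration (\ref{eq:amp}), with $N$ independent of $n$, and a linear combination $\x$ of its iterates such that, with high probability,
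\[
|S(\x)|/m\le\mu_T([0,\infty))+\varepsilon .
\]
\end{corollary}
\begin{proof}
See Appendix \ref{app:amp}.
\end{proof}

\section{Practical utilization}

From now on $\rho=0.1538$. To apply Corollary \ref{cor:amp} we must solve (\ref{eq:A2}) and check (\ref{eq:A3}) at all times. If $\sigma$ is prescribed, neither task is explicit. We prescribe instead the product $v=\sigma^2p$, where $p$ is the density. Equation (\ref{eq:A2}) then becomes $\partial_tp=\frac12\partial_y^2v$, and the integrand in (\ref{eq:A3}) becomes
\[
c(v,p)=(\sqrt v-\sqrt p)^2 .
\]
The equation is linear and $c$ is jointly convex. We can therefore use piecewise polynomial solutions and check the cost on their coefficients only.

\medskip
\noindent\underline{\textbf{\emph{(i) Handling the initial law:}}} Take the points $z_0<\dots<z_{10}$ and the values $Q(z_i)$ listed in Table \ref{tab:Q}. On $[z_{i-1},z_i]$ put
\[
Q(z)=Q(z_{i-1})+\frac{\Phi(z)-\Phi(z_{i-1})}{\pi_i},\qquad
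\pi_i=\frac{\Phi(z_i)-\Phi(z_{i-1})}{Q(z_i)-Q(z_{i-1})}.
\]
Put $Q(z)=z-0.05$ for $z\le z_0=-1$ and $Q(z)=z-0.16$ for $z\ge z_{10}=1.76$. Then $Q$ is increasing and Lipschitz. The law $\mu_0$ of $Q(Z)$ has constant density $\pi_i$ between $Q(z_{i-1})$ and $Q(z_i)$. Outside the window $W=[-1.05,1.6]$ it has shifted normal tails. Since $Q(0.67)=0$, we have $\mu_0([0,\infty))=1-\Phi(0.67)$.

\medskip
\noindent\underline{\textbf{\emph{(ii) Handling the flow:}}} Divide $W$ by the knots $y_0<\dots<y_{16}$ of Table \ref{tab:slopes}. They include all the values $Q(z_i)$, and $y_8=0$. Cell $j$ is $[y_{j-1},y_j]$, and its length is $h_j$.

The data are positive numbers $a_0,\dots,a_5$ and slopes $s_{k,j}$ for $0\le k\le6$, $0\le j\le16$. Let $v_k$ be the $C^1$ function on $W$ that is quadratic on each cell and satisfies $v_k(y_0)=0.24$ and $v_k'(y_j)=s_{k,j}$. On cell $j$ it has the Bernstein form
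\begin{equation}\label{eq:bern}
v_k(y_{j-1}+uh_j)=(1-u)^2\,b_{k,j}^0+2u(1-u)\,b_{k,j}^1+u^2\,b_{k,j}^2,\qquad 0\le u\le1,
\end{equation}
where
\begin{equation}\label{eq:b}
b^0_{k,1}=0.24,\qquad b^1_{k,j}=b^0_{k,j}+\tfrac12h_js_{k,j-1},\qquad
b^2_{k,j}=b^1_{k,j}+\tfrac12h_js_{k,j},\qquad b^0_{k,j+1}=b^2_{k,j}.
\end{equation}
For half-integer indices put $b^i_{k+1/2,j}=\frac12(b^i_{k,j}+b^i_{k+1,j})$. Define cell masses by $w_{0,j}=\mu_0([y_{j-1},y_j])$ and
\begin{equation}\label{eq:w}
w_{k+1/2,j}=w_{k,j}+a_k(s_{k,j}-s_{k,j-1}),\qquad
w_{k+1,j}=w_{k+1/2,j}+a_k(s_{k+1,j}-s_{k+1,j-1}).
\end{equation}
Finally, for $\kappa\in\{0,\frac12,1,\dots,6\}$ define the cell costs
\begin{equation}\label{eq:C}
C_{\kappa,j}=\frac{h_j}{3}\sum_{i=0}^2\left(\sqrt{b^i_{\kappa,j}}-\sqrt{w_{\kappa,j}/h_j}\right)^2 .
\end{equation}

\begin{theorem}\label{thm:finite}
Suppose that $Q$ satisfies (\ref{eq:A1}), that $T:=4\sum_ka_k\le0.334$, and that
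\begin{itemize}
\item[(a)] $s_{k,0}=0.24$, $b^2_{k,16}=0.04$ and $s_{k,16}\le-0.08$ for $k=0,\dots,6$;
\item[(b)] all $b^i_{\kappa,j}$ and all $w_{\kappa,j}$ are positive;
\item[(c)] $\sum_{j=1}^{16}C_{\kappa,j}\le\rho$ for each of the thirteen values of $\kappa$.
\end{itemize}
Then there is a $\rho$-admissible flow with
\begin{equation}\label{eq:final}
\mu_T([0,\infty))\le1-\Phi(0.67)-\sum_{k=0}^5a_k(s_{k,8}+s_{k+1,8})+0.00012 .
\end{equation}
\end{theorem}

\begin{proof}
We build the flow as the sum of a controlled part $p$ and a freely diffusing part $H$.

\emph{Inside the window.} Let $p_\kappa$ equal $w_{\kappa,j}/h_j$ on cell $j$. Then $p_0$ is the density of $\mu_0$ on $W$, and (\ref{eq:w}) says that
\[
p_{k+1/2}-p_k=a_kv_k'',\qquad p_{k+1}-p_{k+1/2}=a_kv_{k+1}''.
\]
For $t=4(a_0+\dots+a_{k-1})+4a_k\theta$ with $0\le\theta\le1$, define on $W$
\begin{equation}\label{eq:interp}
\begin{aligned}
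p(t,\cdot)&=(1-\theta)^2p_k+2\theta(1-\theta)\,p_{k+1/2}+\theta^2p_{k+1},\\
v(t,\cdot)&=(1-\theta)^2v_k+2\theta(1-\theta)\,\tfrac12(v_k+v_{k+1})+\theta^2v_{k+1}=(1-\theta)v_k+\theta v_{k+1}.
\end{aligned}
\end{equation}
Differentiating gives $\partial_\theta p=2a_k\partial_y^2v$. Thus $\partial_tp=\frac12\partial_y^2v$ holds exactly in the interior of $W$.

Each of the three weights in (\ref{eq:bern}) has integral $1/3$ over $[0,1]$, and the weights sum to one. Apply the convexity of $c$ first to (\ref{eq:interp}) and then to (\ref{eq:bern}). By (c), for every $t$,
\begin{equation}\label{eq:cost}
\int_Wc(v(t,y),p(t,y))\,dy\le\sum_j\left[(1-\theta)^2C_{k,j}+2\theta(1-\theta)C_{k+1/2,j}+\theta^2C_{k+1,j}\right]\le\rho .
\end{equation}

\emph{Outside the window.} At all times put
\[
p=v=0.24\,(y+2.05)_+\quad\text{for }y<-1.05,\qquad p=v=0.08\,(2.1-y)_+\quad\text{for }y>1.6 .
\]
By (a), $v$ is continuous on $\R$ and has no kink at $y_0$. On the whole line we therefore have
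\begin{equation}\label{eq:nu}
\partial_tp=\tfrac12\partial_y^2v-\nu_t,\qquad
\nu_t=0.12\,\delta_{-2.05}+\tfrac12\big(-0.08-\partial_yv(t,1.6-)\big)\delta_{1.6}+0.04\,\delta_{2.1}.
\end{equation}
The measure $\nu_t$ is nonnegative, again by (a).

The measure $H_0=\mu_0-p(0,y)\,dy$ is also nonnegative. It vanishes on $W$. On the two ramps we use the convexity of $\varphi$ on $[1,\infty)$, which gives
\begin{align*}
\varphi(1+u)&\ge\varphi(1)(1-u)\ge0.24(1-u)&&(0\le u\le1),\\
\varphi(1.76+u)&\ge\varphi(1.76)(1-1.76u)\ge0.04(1-2u)&&(0\le u\le\tfrac12).
\end{align*}

\emph{The flow.} Let $P_t$ denote convolution with the $N(0,t)$ density. For $t>0$ set
\[
H_t=P_tH_0+\int_0^tP_{t-s}\nu_s\,ds,\qquad \mu_t=(p+H_t)\,dy,\qquad \sigma^2=\frac{v+H_t}{p+H_t}.
\]
The density $H_t$ is finite and positive, and $\partial_tH=\frac12\partial_y^2H+\nu_t$. Adding this equation to (\ref{eq:nu}) gives (\ref{eq:A2}). The total mass is conserved and $\mu_t$ is weakly continuous on $[0,T]$. The function $\sigma$ equals one outside $W$. It is bounded on $W$ because, by (b), $p$ is bounded away from zero there. Finally,
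\[
(\sigma-1)^2(p+H)=c(v+H,p+H)\le c(v,p),
\]
so (\ref{eq:cost}) gives (\ref{eq:A3}). The flow is $\rho$-admissible.

\emph{The final mass.} Count all free mass that originates to the right of zero as ending in $[0,\infty)$. By (\ref{eq:nu}), this mass and the controlled mass on $[0,\infty)$ add up at time $T$ to
\[
\mu_0([0,\infty))-\frac12\int_0^T\partial_yv(t,0)\,dt=1-\Phi(0.67)-\sum_ka_k(s_{k,8}+s_{k+1,8}).
\]
The free mass that originates to the left of zero and ends in $[0,\infty)$ is less than $0.00012$, as shown in Appendix \ref{app:tail}. This proves (\ref{eq:final}).
\end{proof}

\subsection{Numerical evaluations}

We now give the data and verify the hypotheses of Theorem \ref{thm:finite}. The shapes of $Q$ and $v_k$ were suggested by the third-level parameters in \cite[Table 4]{Sto} and then adjusted by hand. Their origin plays no role in the proof. The verification uses only arithmetic, square roots, and values of $\varphi$ and $\Phi$.

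\subsubsection{First stage -- the initial law}

The contributions of $[z_{i-1},z_i]$ to $\E Q'(Z)$, $\E Q'(Z)^2$ and $\E Q(Z)^2$ are, respectively,
\begin{gather*}
\frac{\Phi(\sqrt2z_i)-\Phi(\sqrt2z_{i-1})}{2\sqrt\pi\,\pi_i},\qquad
\frac{\Phi(\sqrt3z_i)-\Phi(\sqrt3z_{i-1})}{2\sqrt3\,\pi\,\pi_i^2},\\
\big(\Phi(z_i)-\Phi(z_{i-1})\big)\frac{Q(z_{i-1})^2+Q(z_{i-1})Q(z_i)+Q(z_i)^2}{3}.
\end{gather*}
On the tails $Q'=1$, and we use
\[
\int_a^\infty(z+d)^2\varphi(z)\,dz=(a+2d)\varphi(a)+(1+d^2)\Phi(-a)
\]
with $(a,d)=(1,0.05)$ and $(a,d)=(1.76,-0.16)$. Table \ref{tab:Q} lists the results.

\begin{table}[h]
\caption{The initial law. The last three columns give the contribution of the interval ending at $z_i$, in units of $10^{-5}$ and with an error of at most one unit.}\label{tab:Q}
\vspace{.05in}\centering\small
\begin{tabular}{||c|r|r|r||r|r|r||}\hline\hline
$i$&$z_i$&$Q(z_i)$&$\Phi(z_i)$&$\E Q'$&$\E Q'^2$&$\E Q^2$\\\hline
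0&$-1.00$&$-1.05$&0.158655&15866&15866&42522\\
1&$-0.58$&$-0.70$&0.280957&10284&8723&9489\\
2&$-0.18$&$-0.45$&0.428576&9244&5800&4958\\
3&0.56&$-0.07$&0.712260&14596&7524&2259\\
4&0.67&0&0.748571&2312&1472&6\\
5&0.83&0.14&0.796731&4219&3700&31\\
6&0.97&0.30&0.833977&4262&4884&188\\
7&1.14&0.54&0.872857&5504&7811&705\\
8&1.32&0.84&0.906582&5644&9483&1631\\
9&1.52&1.20&0.935745&5284&9638&3066\\
10&1.76&1.60&0.960796&4229&7227&4943\\
&$\infty$&$\infty$&1&3920&3920&16229\\\hline
\multicolumn{4}{||r||}{sum}&85364&86048&86027\\\hline\hline
\end{tabular}
\end{table}

Gaussian integration by parts gives $\E ZQ(Z)=\E Q'(Z)$. Each column sum has an error of at most $0.00012$. Therefore
\begin{align*}
\E(Q(Z)-Z)^2&\le0.86027-2(0.85364)+1+0.00036=0.15335<\rho,\\
\E(Q'(Z)-1)^2&\le0.86048-2(0.85364)+1+0.00036=0.15356<\rho,
\end{align*}
and (\ref{eq:A1}) holds.

\subsubsection{Second stage -- the flow}

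Take
\[
(a_0,\dots,a_5)=(0.04,\ 0.02,\ 0.012,\ 0.006,\ 0.003,\ 0.0025),\qquad T=0.334,
\]
and the slopes in the left half of Table \ref{tab:slopes}. All remaining numbers follow from these by (\ref{eq:b})--(\ref{eq:C}).

\begin{table}[h]
\caption{Knots, slopes and middle Bernstein coefficients. All entries are exact.}\label{tab:slopes}
\vspace{.05in}\centering\footnotesize\setlength{\tabcolsep}{2.8pt}
$\begin{array}{||r|r||rrrrrrr||rrrrrrr||}\hline\hline
&&\multicolumn{7}{c||}{100\,s_{k,j}}&\multicolumn{7}{c||}{10^5\,b^1_{k,j}}\\
j&y_j&k=0&1&2&3&4&5&6&k=0&1&2&3&4&5&6\\\hline
0&-1.05&24&24&24&24&24&24&24&&&&&&&\\
1&-0.70&-12&10&30&39&42&42&42&28200&28200&28200&28200&28200&28200&28200\\
2&-0.45&-21&-27&-17&14&34&48&48&24600&31200&37200&39900&40800&40800&40800\\
3&-0.27&-18&-47&-69&-46&0&42&75&20085&25395&33545&42910&48110&51120&51120\\
4&-0.15&5&-17&-87&-146&-128&-48&100&17385&18345&23195&36010&48110&57420&62370\\
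5&-0.07&25&11&-10&-173&-320&-360&-20&17885&16645&14495&21410&35310&52620&72370\\
6&-0.03&33&28&30&-15&-255&-660&-1200&19385&17305&13895&11030&16110&31020&71170\\
7&-0.01&35&34&37&52&40&-440&-2330&20375&18145&14795&10580&8460&11220&35170\\
8&0&36&36&39&66&118&190&654&20900&18655&15350&11360&9060&4620&220\\
9&0.02&37&38&45&81&132&160&154&21440&19195&15935&12350&10830&7470&10030\\
10&0.06&37&37&50&71&78&80&14&22550&20335&17285&14780&14790&12270&14650\\
11&0.14&35&27&35&34&30&32&-68&24770&22555&20285&19040&19470&17070&15490\\
12&0.30&24&11&5&1&-12&-36&-28&28970&25795&24485&23120&23070&20910&7330\\
13&0.54&-1&-6&-17&-29&-47&-29&19&33770&27995&25485&23320&20670&13710&1730\\
14&0.84&-20&-23&-25&-22&-3&5&2&33500&26375&20895&15490&7980&5880&6860\\
15&1.20&-34&-28&-15&-6&-3&-5&-5&26900&18785&12645&8230&6990&7530&7520\\
16&1.60&-49.9&-20.725&-14.725&-9.75&-9.25&-8.15&-8.1&13980&8145&6945&5950&5850&5630&5620\\\hline\hline
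\end{array}$
\end{table}

Condition (a) is read off the first and last rows of Table \ref{tab:slopes}: in every column $b^2_{k,16}=b^1_{k,16}+0.2\,s_{k,16}=0.04$.

All middle coefficients $b^1_{k,j}$ are positive. By (\ref{eq:b}), the coefficients at interior knots are
\[
b^2_{k,j}=b^0_{k,j+1}=\frac{h_{j+1}b^1_{k,j}+h_jb^1_{k,j+1}}{h_j+h_{j+1}},
\]
so they are positive too. Table \ref{tab:mass} lists the masses. The increments in (\ref{eq:w}) are exact decimals, so errors do not accumulate along its rows. Every mass exceeds $1.8\cdot10^{-4}$, which gives (b).

\begin{table}[h]
\caption{The masses $10^6\,w_{\kappa,j}$, with an error of at most two units.}\label{tab:mass}
\vspace{.05in}\centering\footnotesize\setlength{\tabcolsep}{3pt}
\begin{tabular}{||r||rrrrrrrrrrrrr||}\hline\hline
$j\backslash\kappa$&0&1/2&1&3/2&2&5/2&3&7/2&4&9/2&5&11/2&6\\\hline
1&122302&107902&102302&99502&100702&101422&103222&104122&105202&105742&106282&106732&107182\\
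2&147619&144019&129219&121819&112419&106779&103779&102279&101799&101559&101739&101889&102039\\
3&134377&135577&127577&123577&113177&106937&99737&96137&94097&93077&92897&92747&93422\\
4&89584&98784&110784&116784&113184&111024&99024&93024&85344&81504&78804&76554&77179\\
5&59723&67723&78923&84523&99923&109163&105923&104303&92783&87023&77663&69863&66863\\
6&20749&23949&30749&34149&42149&46949&65909&75389&79289&81239&72239&64739&35239\\
7&10375&11175&13575&14775&16175&17015&25055&29075&46775&55625&62225&67725&39475\\
8&5187&5587&6387&6787&7187&7427&9107&9947&14627&16967&35867&51617&126217\\
9&6880&7280&8080&8480&9680&10400&12200&13100&13940&14360&13460&12710&210\\
10&13760&13760&13360&13160&14160&14760&13560&12960&9720&8100&5700&3700&200\\
11&27520&26720&22720&20720&17720&15920&11480&9260&6380&4940&3500&2300&250\\
12&37246&32846&26446&23246&17246&13646&9686&7706&5186&3926&1886&186&1186\\
13&38880&28880&22080&18680&14280&11640&8040&6240&4140&3090&3300&3475&4650\\
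14&33726&26126&19326&15926&14326&13366&14206&14626&17266&18586&19606&20456&20031\\
15&29162&23562&21562&20562&22562&23762&25682&26642&26642&26642&26342&26092&25917\\
16&25052&18692&21602&23057&23112&23145&22695&22470&22095&21907&21813&21734&21656\\\hline\hline
\end{tabular}
\end{table}

Substitution in (\ref{eq:C}) gives Table \ref{tab:cost}, whose entries are rounded upward. For example,
\begin{align*}
C_{1,5}&=\frac{0.08}3\sum_{b\in\{0.17325,\,0.16645,\,0.17085\}}\Big(\sqrt b-\sqrt{w_{1,5}/0.08}\Big)^2=0.02698\ldots,\\
C_{6,8}&=\frac{0.01}3\sum_{b\in\{0.1187,\,0.0022,\,0.0349\}}\Big(\sqrt b-\sqrt{w_{6,8}/0.01}\Big)^2=0.1130\ldots.
\end{align*}
The largest column sum is $0.1536<\rho$, which gives (c).

\begin{table}[h]
\caption{Upper bounds on the costs $10^4\,C_{\kappa,j}$.}\label{tab:cost}
\vspace{.05in}\centering\footnotesize
\begin{tabular}{||r||rrrrrrrrrrrrr||}\hline\hline
$j\backslash\kappa$&0&1/2&1&3/2&2&5/2&3&7/2&4&9/2&5&11/2&6\\\hline
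1&24&7&4&4&5&6&7&7&8&8&8&8&8\\
2&192&145&77&42&16&6&3&3&3&3&4&4&4\\
3&311&281&216&160&96&51&20&9&3&2&2&2&2\\
4&235&276&333&339&297&225&131&77&36&16&6&2&1\\
5&154&201&270&313&421&443&390&318&211&137&71&22&5\\
6&32&48&85&111&170&209&352&399&406&366&267&145&11\\
7&15&20&32&42&53&64&126&158&300&362&407&388&154\\
8&7&10&14&17&21&25&39&46&83&107&275&420&1131\\
9&4&5&8&11&18&24&37&44&52&60&61&55&8\\
10&6&7&7&8&13&18&16&15&6&4&1&2&37\\
11&7&7&3&2&1&1&3&8&19&24&32&40&84\\
12&5&8&16&22&41&57&82&101&134&141&173&182&68\\
13&70&98&116&128&153&167&199&208&229&209&160&76&10\\
14&167&179&191&188&166&141&101&63&25&12&5&1&4\\
15&187&172&128&96&51&26&9&3&1&1&1&1&1\\
16&81&72&31&19&11&7&4&3&3&3&3&3&3\\\hline
sum&1497&1536&1531&1502&1533&1470&1519&1462&1519&1455&1476&1351&1531\\\hline\hline
\end{tabular}
\end{table}

Table \ref{tab:mass} also shows how the flow works. It nearly empties the interval $(0,0.3)$ and collects about one eighth of all the mass in $[-0.01,0]$. The corresponding gates are only just inactive.

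\subsubsection{The capacity bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have verified all hypotheses of Theorem \ref{thm:finite}. By row $j=8$ of Table \ref{tab:slopes}, the mass carried across zero is exactly
\[
\sum_{k=0}^5a_k(s_{k,8}+s_{k+1,8})=0.0288+0.015+0.0126+0.01104+0.00924+0.0211=0.09778 .
\]
Since $1-\Phi(0.67)<0.25143$, inequality (\ref{eq:final}) gives
\[
\mu_T([0,\infty))<0.25143-0.09778+0.00012=0.15377 .
\]
Corollary \ref{cor:amp} with $\varepsilon=0.00003$ yields a vector $\x$ with $|S(\x)|\le\rho m$ with high probability. As $\alpha\rho<1$, we have $\rho m<n$ for large $n$. Gaussian elimination now finds the vector $\w$ in (\ref{eq:coll}). This holds for every $\alpha<1/\rho$, so $\alpha_*\ge1/\rho>6.5$.
\end{proof}

\section{Conclusion}

We proved that a Gaussian ReLU layer with at most $6.5$ outputs per input has collisions with high probability, and that they can be found in polynomial time. Together with the upper bound of \cite{Xie}, this gives
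\[
6.5<\alpha_*<7 .
\]
Since $6.5/6.7004>0.97$, no valid upper bound can improve the third-level value of \cite{Sto} by $3\%$, however many levels it uses.

We have not reached the predicted value $6.698$, so our bound does not confirm the accuracy of about $0.1\%$ suggested in \cite{Sto}. The certificate was kept small enough to print. The proof of Theorem \ref{thm:finite} applies equally to more cells and more time steps, and we expect these to give a better constant. Whether admissible flows reach $\alpha_*$ itself remains open.

\appendix

\section{Proof of Corollary \ref{cor:amp}}\label{app:amp}

Fix $\rho'\in(\rho,1/\alpha)$ and $\gamma>0$. We write $W_2$ for the quadratic Wasserstein distance.

\medskip\noindent\emph{Step 1: from the flow to a finite sum.} We use the superposition principle \cite[Theorem 2.6]{Fig}: a weakly continuous probability solution of (\ref{eq:A2}) with bounded Borel $\sigma$ is the family of marginals of a weak solution of $dX_t=\sigma(t,X_t)\,dB_t$. For an integer $L$ put $\delta=T/L$ and
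\[
Z_l=\frac{B_{l\delta}-B_{(l-1)\delta}}{\sqrt\delta},\qquad
\bar\sigma_1=1,\qquad \bar\sigma_l=\frac1\delta\int_{(l-2)\delta}^{(l-1)\delta}\sigma(t,X_t)\,dt\quad(2\le l\le L).
\]
Jensen's inequality and (\ref{eq:A3}) give $\E(\bar\sigma_l-1)^2\le\rho$. As $L\to\infty$, the step process formed by these delayed averages converges to $\sigma(t,X_t)$ in $L^2(dt\otimes d\mathbb P)$. By It\^o's isometry, $X_0+\sqrt\delta\sum_l\bar\sigma_lZ_l\to X_T$ in $L^2$.

The variable $Z_l$ is independent of $(X_0,Z_1,\dots,Z_{l-1},\bar\sigma_1,\dots,\bar\sigma_l)$. Sample each $\bar\sigma_l$ in turn from its conditional law given the earlier variables, using one new independent normal variable each time. This realizes the same joint law with $X_0=Q(Z_0)$ and with $\bar\sigma_l$ a Borel function of $(Z_0,\dots,Z_{l-1},\omega)$. Here $Z_0,\dots,Z_L$ and the coordinates of $\omega\in\R^L$ are independent standard normals.

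Bounded Lipschitz functions are dense in Gaussian $L^2$. We can therefore choose $L$ with $\sqrt\delta\le\gamma$, and bounded Lipschitz functions $\sigma_l=\sigma_l(Z_0,\dots,Z_{l-1},\omega)$, such that
\begin{equation}\label{eq:Y}
\E(\sigma_l-1)^2\le\rho',\qquad W_2(\mathrm{law}(Y),\mu_T)\le\gamma,\qquad\text{where } Y=Q(Z_0)+\sqrt\delta\sum_{l=1}^L\sigma_lZ_l .
\end{equation}

\medskip\noindent\emph{Step 2: producing $Q(Z_0)$.} Let $f(z)=Q(z)-z$ and let $M$ be an integer. In Theorem \ref{thm:se} take $U_k=f(\Xi_k)$ for $k<M$. Let $\eta_0$ be standard normal. Let $\eta_1=\dots=\eta_M$ be independent of $\eta_0$, with variance $1-\alpha\E f(Z)^2$, which is positive by (\ref{eq:A1}). By (\ref{eq:se}), each of $\Xi_0,\dots,\Xi_M$ has variance one.

For jointly normal standard variables $\Xi,\Xi'$ with correlation $r$, the Hermite expansion of $f$ and the inequality $1-r^j\le j(1-r)$ give
\[
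\E(f(\Xi)-f(\Xi'))^2\le\E f'(Z)^2\;\E(\Xi-\Xi')^2\le\rho\,\E(\Xi-\Xi')^2 .
\]
Hence, for $1\le k<M$,
\[
\E(\Xi_{k+1}-\Xi_k)^2=\alpha\,\E(f(\Xi_k)-f(\Xi_{k-1}))^2\le\alpha\rho\,\E(\Xi_k-\Xi_{k-1})^2 .
\]
Since $\alpha\rho<1$, we can fix $M$ so that $\|f(\Xi_M)-f(\Xi_{M-1})\|_2\le\gamma$.

\medskip\noindent\emph{Step 3: producing the sum.} Write $Z_l=\Xi_{M+l}$, and let $[z]_R$ be $z$ clipped to $[-R,R]$. Take
\[
U_M=0,\qquad U_{M+l}=\big(\sigma_l(Z_0,\dots,Z_{l-1},\omega)-1\big)[Z_l]_R\quad(1\le l\le L).
\]
These are Lipschitz functions. For $0\le l\le L$, let $\eta_{M+l+1}$ be independent of all earlier $\eta$'s, with variance $1-\alpha\E U_{M+l}^2$.

We claim that each of $Z_1,\dots,Z_{L+1}$ is standard normal and independent of all earlier $\Xi$'s. For $Z_1$ this follows from (\ref{eq:se}) and $U_M=0$. Suppose it holds up to $Z_l$. Then $\E U_{M+l}^2\le\rho'$, so the variance chosen for $\eta_{M+l+1}$ is positive. Moreover $[Z_l]_R$ is centered and independent of $(\Xi_0,\dots,\Xi_{M+l-1},\omega)$, so $U_{M+l}$ is orthogonal to all earlier $U$'s. By (\ref{eq:se}), $Z_{l+1}$ has variance one and is uncorrelated with all earlier $\Xi$'s. This proves the claim, and with it the nondegeneracy required in Theorem \ref{thm:se}.

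\medskip\noindent\emph{Step 4: the output.} Take $N=M+L+1$ and return
\[
\x=\x^M+\sqrt\delta\sum_{l=1}^{L+1}\x^{M+l}.
\]
Since $G\x^k=\bxi^k+\bu^{k-1}$, Theorem \ref{thm:se} shows that the empirical law of the coordinates of $G\x$ converges weakly, in probability, to the law of
\[
\hat Y=Z_0+f(\Xi_{M-1})+\sqrt\delta\sum_{l=1}^L\big(Z_l+(\sigma_l-1)[Z_l]_R\big)+\sqrt\delta\,Z_{L+1}.
\]
For large $R$ we have $\|\hat Y-Y\|_2\le3\gamma$. By (\ref{eq:Y}), $W_2(\mathrm{law}(\hat Y),\mu_T)\le4\gamma$. The set $[0,\infty)$ is closed, so the portmanteau theorem gives $\mathbb P(\hat Y\ge0)\le\mu_T([0,\infty))+\varepsilon/2$ once $\gamma$ is small enough. For the same reason, $|S(\x)|/m\le\mathbb P(\hat Y\ge0)+\varepsilon/2$ with high probability. \qed

\section{The free mass coming from the left}\label{app:tail}

We bound the last term in (\ref{eq:final}). Free mass that starts at $y<0$, at any time in $[0,T]$, ends in $[0,\infty)$ with probability at most $\Phi(y/\sqrt T)$. Also $\sqrt T<0.578$. There are two sources of such mass.

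The atom of $\nu_t$ at $-2.05$ releases a total mass $0.12\,T<0.0401$. It contributes at most $0.0401\,\Phi(-3.5)<10^{-5}$.

The other source is $H_0$. At the point $-1.05-u$, with $u\ge0$, it has density $\varphi(1+u)-0.24(1-u)_+$. We have $\varphi'(1)=-\varphi(1)$, $\varphi''(1)=0$, and $\varphi'''(z)=(3z-z^3)\varphi(z)\le2\varphi(1)$ for $z\ge1$. Since $\varphi(1)<0.242$, Taylor's formula gives
\[
\varphi(1+u)-0.24(1-u)_+\le0.002+0.081u^3 .
\]
The log-concavity of $\Phi$ gives
\[
\Phi\Big(-\frac{1.05+u}{\sqrt T}\Big)\le\Phi\Big(-1.8-\frac u{0.578}\Big)\le\Phi(-1.8)\exp\Big(-\frac{\varphi(1.8)}{\Phi(-1.8)}\cdot\frac u{0.578}\Big)\le0.036\,e^{-3.8u}.
\]
The contribution of $H_0$ is therefore at most
\[
0.036\left(\frac{0.002}{3.8}+\frac{6\cdot0.081}{3.8^4}\right)<0.000103 .
\]
The two contributions add up to less than $0.00012$. \qed

\end{document}
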